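\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.9cm,right=2.9cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\cP}{\widehat{\mathcal P}}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\title[Aggregation paradoxes for independent lifetimes]{Aggregation paradoxes for independent lifetimes: the sharp exponent of the margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A strict \textit{ranking pattern} prescribes, within every subset of $m$ lifetimes without ties, the order of their probabilities of being the minimum. We show that every such pattern is realized by \textit{independent} lifetimes with all gaps at least $(e/4)^{m^2/4+o(m^2)}$, and that this exponent is optimal for almost every pattern. More generally, we determine the exponent for mixtures of $K$ product laws, for every $K$. In particular, gaps of size $e^{-o(m^2)}$, which load-sharing models achieve, are available for all strict patterns if and only if $K\ge 2^{m-o(m)}$. Consequences are given for voting theory and for signatures of coherent systems.
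\end{abstract}

\maketitle

\section{Introduction}

In probability and in voting theory, one speaks of an \textit{aggregation paradox} when the rankings observed in different groups of competitors contradict one another. For random variables, such contradictions have two possible sources: the shapes of the marginal distributions and the dependence among the variables. This paper measures how much the first source can produce alone, and how much dependence is needed to do better.

Consider lifetimes $X_1,\dots,X_m$ which are almost surely distinct. For $A\subseteq[m]=\{1,\dots,m\}$ and $j\in A$, the \textit{winning probability} $\alpha_j(A)$ is the probability that $X_j$ is the smallest lifetime in $A$. A \textit{ranking pattern} specifies, for each $A$, the order of the numbers $\alpha_j(A)$, $j\in A$. When a model realizes a pattern with no equalities, its \textit{margin} is the smallest of the prescribed gaps $\alpha_i(A)-\alpha_j(A)$.

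McGarvey \cite{McG} proved that the comparisons within pairs can be arbitrary, and Saari \cite{Saari89,Saari95} proved the same for the rankings within all subsets. For pairs, Alon \cite{Alon} found that the best margin which can always be guaranteed has order $m^{-1/2}$. Our starting point is the work of De Santis and Spizzichino \cite{DS1}, continued in \cite{DS2}. They realize every strict ranking pattern by an explicit \textit{load-sharing} model, in which the failure rates of the surviving units change at each failure. The margin of their model is at most $(17\,m\cdot m!)^{1-m}=e^{-(1+o(1))m^2\log m}$. Dependence is the whole mechanism of that construction, since the ranking of $A$ is written into the rates which apply when exactly the units in $A$ survive.

The classical probabilistic paradoxes of Steinhaus and Trybu{\l}a \cite{ST} and of Blyth \cite{Blyth}, on the other hand, already occur for independent variables, and independent dice realize every tournament (see e.g.\ \cite{Akin}). For larger subsets, the closest work is Haunsperger's transfer of Saari's theory to rank tests on several samples \cite{Haun}. The laws on permutations induced by independent variables, and the algebraic constraints on them, are studied in \cite{BDI,Turvey}. Dice which induce the uniform law are constructed in \cite{GHR}. In view of this literature, we claim no novelty for the bare possibility of paradoxes under independence. Our subject is their size.

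Our main result (Theorem \ref{main}) says that, for independent lifetimes, the best margin is
\begin{equation}\label{headline}
\Big(\frac e4\Big)^{m^2/4+o(m^2)},
\end{equation}
both for the hardest strict pattern and for almost every strict pattern. Thus, for large $m$, independent lifetimes give a larger margin than the explicit dependent models of \cite{DS1}. They still fall far short of the best dependent models, whose margin is at least $m^{-2}4^{-m}$ (Remark \ref{dependent}).

The same theorem describes the passage between the two regimes. Suppose that the lifetimes are conditionally independent given a latent variable with $K=e^{\kappa m}$ values. Then \eqref{headline} is replaced by $e^{-\Lambda(\kappa)m^2+o(m^2)}$, where
\begin{equation}\label{rate}
\Lambda(\kappa):=\int_0^{1/2}\big(\log2-\kappa-H(x)\big)_+\,dx
\end{equation}
and $H(x)=-x\log x-(1-x)\log(1-x)$. A subexponential number of latent classes therefore does not change the exponent at all. To our knowledge, even the order $m^2$ of the exponent was not known.

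The paper is organized as follows. Section \ref{sec2} contains the definitions and two elementary tools. In Section \ref{sec3} we represent independent lifetimes by paths, and we show that a path can make a sizeable detour without any change in the winning probabilities. In Section \ref{sec4} such detours are nested according to a chain of covering codes. This yields all the arrays of winning probabilities in a ball around the uniform one (Theorem \ref{ball}). Section \ref{sec5} proves the matching obstruction (Theorem \ref{obstruction}) and deduces the main result. Section \ref{sec6} discusses voting and signatures.

\section{Notation, preliminaries, and statement of the problem}\label{sec2}

Throughout, $m\ge4$, logarithms are natural, and the constants implied by $O(\cdot)$ are absolute. We write $e_1,\dots,e_m$ for the standard basis of $\R^m$, and we set $\one_B=\sum_{i\in B}e_i$, $\one=\one_{[m]}$ and $x^B=\prod_{i\in B}x_i$. As in \cite{DS1}, $\cP(m)$ is the family of subsets of $[m]$ with at least two elements.

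All lifetimes satisfy the no-tie condition $\PP(X_i=X_j)=0$ for $i\ne j$. The numbers
\[
\alpha_j(A):=\PP\big(X_j=\min_{i\in A}X_i\big),\qquad A\in\cP(m),\ j\in A,
\]
then form an array $\alpha$ in the affine space
\[
\mathbb A_m:=\Big\{a=(a_j(A)):\ \sum_{j\in A}a_j(A)=1\text{ for all }A\in\cP(m)\Big\}.
\]
We give $\mathbb A_m$ the distance induced by $\|\cdot\|_\infty$. The \textit{uniform array} $u$ is defined by $u_j(A)=1/|A|$.

\begin{definition}[\cite{DS1}]
A \emph{ranking pattern} $\bs$ assigns to each $A\in\cP(m)$ a map $\sigma(A,\cdot)$ from $A$ onto an initial segment of the positive integers. It is \emph{strict} if all these maps are injective, and $\hat\Sigma^{(m)}$ denotes the set of strict patterns. A model is \emph{$p$-concordant} with $\bs$ if, for all $A$ and all $i,j\in A$,
\[
\sigma(A,i)<\sigma(A,j)\iff\alpha_i(A)>\alpha_j(A).
\]
\end{definition}

\begin{definition}
A \emph{$K$-class model} is a law of $(X_1,\dots,X_m)$, satisfying the no-tie condition, which is a mixture of at most $K$ product laws. The set of the arrays of all $K$-class models is denoted by $\mathcal W(m,K)$. For $\bs\in\hat\Sigma^{(m)}$, the \emph{optimal margin} is
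\[
\gamma_K(\bs):=\sup_{\alpha\in\mathcal W(m,K)}\ \min\big\{\alpha_i(A)-\alpha_j(A):\ A\in\cP(m),\ \sigma(A,i)<\sigma(A,j)\big\}.
\]
\end{definition}

The case $K=1$ is that of independent lifetimes. The marginal laws and the mixing weights are arbitrary. Our problem is to estimate $\gamma_K(\bs)$, and the answer will be given in terms of
\begin{equation}\label{defR}
R(m,K):=\prod_{k=0}^{\lfloor m/2\rfloor}\min\Big\{1,\ K2^{-m}\binom mk\Big\}.
\end{equation}
One has $\log\binom mk=mH(k/m)+O(\log m)$, and the integrand in \eqref{rate} is monotone and bounded by $\log 2$. Comparing a sum with an integral we obtain, uniformly in $K\ge1$,
\begin{equation}\label{Rasym}
\log R(m,K)=-m^2\Lambda\Big(\frac{\log K}m\Big)+O(m\log m).
\end{equation}
Since $\int_0^{1/2}H=\frac14$, we have $\Lambda(0)=\frac14\log\frac4e$.

\begin{rem}\label{dependent}
For comparison, we record what is possible under unrestricted dependence. For $a\in\mathbb A_m$, put $a_j(\{j\})=1$ and
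\[
q_j(B):=\sum_{A\supseteq B}(-1)^{|A\setminus B|}a_j(A),\qquad j\in B\subseteq[m].
\]
By Falmagne's theorem \cite{Fal}, a non-negative $a\in\mathbb A_m$ is the array of some law on permutations if and only if all the $q_j(B)$ are non-negative. For $a=u$ one has $1/q_j(B)=|B|\binom m{|B|}\le m2^m$. Hence the condition holds whenever $\|a-u\|_\infty\le m^{-1}4^{-m}$. By \cite[Theorem 1]{DS1}, every law on permutations comes from an order-dependent load-sharing model. Using the array \eqref{target} below with $r=m^{-1}4^{-m}$, we see that these models realize every strict pattern with margin $m^{-2}4^{-m}$.
\end{rem}

A polynomial is \textit{multi-affine} if it has degree at most one in each variable. With $\partial_B=\prod_{i\in B}\partial_i$, such a polynomial satisfies
\begin{equation}\label{taylor}
P(p+y)=\sum_B\partial_BP(p)\,y^B,\qquad
h^{|B|}\partial_BP(p)=\sum_{C\subseteq B}(-1)^{|B\setminus C|}P(p+h\one_C).
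\end{equation}
We shall also use two standard facts.

\begin{lemma}\label{duality}
Let $L,L_1,\dots,L_N$ be linear functionals on a real vector space. If $|L(q)|\le b\max_s|L_s(q)|$ for all $q$, then $L=\sum_s\lambda_sL_s$ with $\sum_s|\lambda_s|\le b$.
\end{lemma}

\begin{proof}
The map $(L_s(q))_{s\le N}\mapsto L(q)$ is a well-defined functional of norm at most $b$ on a subspace of $(\R^N,\|\cdot\|_\infty)$. Extend it by the Hahn--Banach theorem.
\end{proof}

\begin{lemma}\label{markov}
Divide a compact interval $I$ into $4m^2$ equal cells. For each cell $s$, let $\varphi_s\ge0$ be a function supported in it, and suppose that all the $\varphi_s$ have the same integral $\omega$. Then every polynomial $q$ of degree at most $m$ satisfies
\[
\max_s\Big|\int\varphi_s\,q\Big|\ge\frac\omega2\max_I|q|.
\]
\end{lemma}

\begin{proof}
Markov's inequality for polynomials gives $|q'|\le2m^2|I|^{-1}\max_I|q|$ on $I$. On a cell where $|q|$ attains its maximum, $q$ therefore has constant sign and $|q|\ge\frac12\max_I|q|$.
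\end{proof}

\section{Independent lifetimes, paths, and related properties}\label{sec3}

A \textit{path} is a continuous, piecewise affine map $x:I\to\R^m$ on a compact interval. We associate with it the array $\alpha(x)$ whose entries are
\[
\alpha_j(A;x):=\int_Ix(t)^{A\setminus\{j\}}\,x_j'(t)\,dt .
\]
A path on $[0,1]$ is \textit{admissible} if $x(0)=0$, $x(1)=\one$, and all the speeds $x_i'$ lie in $[\frac12,\frac32]$. In this case, take independent lifetimes such that $1-X_i$ has distribution function $x_i$. Conditioning on $X_j$ shows that their array of winning probabilities is $\alpha(x)$. The \textit{diagonal} $t\mapsto t\one$ gives the array $u$. This correspondence between independent variables and monotone paths is known; see \cite{AV} for the case of pairwise comparisons.

Two paths on the same interval are \textit{equivalent} if they have the same endpoints and the same array. Replacing a piece of a path by an equivalent piece produces an equivalent path.

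For an arbitrary real array $c=(c_j(A))$, set $\langle c,a\rangle=\sum_{A}\sum_{j\in A}c_j(A)a_j(A)$. For $i\neq j$ and $d\in\R^m$, define the multi-affine polynomials
\begin{equation}\label{defQ}
\Omega^c_{ij}(x):=\sum_{A\supseteq\{i,j\}}\big(c_j(A)-c_i(A)\big)x^{A\setminus\{i,j\}},
\qquad Q^c_{i,d}:=\sum_{j\ne i}d_j\,\Omega^c_{ij}.
\end{equation}
They describe exactly the effect of changing one marginal.

\begin{lemma}\label{variation}
Let $x$ be a path on $I$. Let $f:I\to\R$ be continuous, piecewise affine, and zero at both endpoints. Then
\[
\big\langle c,\ \alpha(x+fe_i)-\alpha(x)\big\rangle=\int_If(t)\,Q^c_{i,x'(t)}(x(t))\,dt .
\]
\end{lemma}

\begin{proof}
Put $P_j(x)=\sum_{A\ni j}c_j(A)x^{A\setminus\{j\}}$. Then $\langle c,\alpha(x)\rangle=\int\sum_jP_j(x)x_j'$ and $\Omega^c_{ij}=\partial_iP_j-\partial_jP_i$. Each $P_j$ is affine in $x_i$, and $P_i$ does not depend on $x_i$. The left-hand side thus equals
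\[
\int_I\Big(f\sum_{j\ne i}\partial_iP_j(x)\,x_j'+P_i(x)f'\Big)dt .
\]
Integrating the last term by parts gives the claim.
\end{proof}

From now on we fix
\[
w:=\frac1{4m^2(4m+1)},\qquad\theta:=\frac{w^2}{12}.
\]
The next lemma moves any set of coordinates simultaneously, without changing the array. It is essential that the relative size $\theta$ of the move is only polynomially small in $m$, although exponentially many integrals are preserved. The nesting of supports in the proof adapts the idea of laminates from the theory of separate convexity (see \cite{MP}).

\begin{lemma}\label{detour}
Let $x$ be affine, with velocity $d$, on an interval $I$ of length $\ell$. For every $v\in\{0,1\}^m$ there is an equivalent path $y$, with $\|y'-d\|_\infty\le\frac14$, such that:
\begin{itemize}
\item[a)] $y(t)=x(t)+\theta\ell v$ on a subinterval of length $\theta\ell$;
\item[b)] if $v=e_j$, then $y$ has velocity $d-\frac w{24}e_j$ on another subinterval of length $\theta\ell$.
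\end{itemize}
\end{lemma}

\begin{proof}
Divide $[0,1]$ into $4m^2$ cells of length $(4m+1)w$. In each cell, let $\xi\in[0,4m+1]$ be the distance from the left endpoint, in units of $w$. For $0\le i\le m$, let $E_i$ be the union, over all cells, of the intervals $2i\le\xi\le4m+1-2i$. Thus $[0,1]=E_0\supset E_1\supset\dots\supset E_m$, and $E_m$ consists of intervals of length $w$.

Fix $i\in[m]$. Let $g_i$ be the continuous function which, in each cell, equals $1$ on $E_i$, vanishes for $\xi\le2i-2$ and for $\xi\ge4m+3-2i$, and is affine on the two remaining intervals. Let $\varphi_{i,s}$ be the symmetric tent of height $1$ over the interval $2i-2\le\xi\le2i$ of the cell $s$. Its integral is $w$. By Lemma \ref{markov}, every polynomial $q$ of degree at most $m$ satisfies
\[
\Big|\int_0^1g_iq\Big|\le\max_{[0,1]}|q|\le\frac2w\max_s\Big|\int_0^1\varphi_{i,s}\,q\Big| .
\]
Lemma \ref{duality} then gives numbers $\lambda_{i,s}$, with $\sum_s|\lambda_{i,s}|\le2/w$, such that
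\[
f_i:=g_i-\sum_s\lambda_{i,s}\varphi_{i,s}
\]
is orthogonal on $[0,1]$ to all polynomials of degree at most $m$. The function $f_i$ equals $1$ on $E_i$. It vanishes outside $E_{i-1}$ and at the points $0$ and $1$. Moreover,
\[
|f_i'|\le\frac1{2w}+\frac2{w^2}\le\frac3{w^2}.
\]

Write $I=[t_0,t_0+\ell]$, and set
\[
y^{0}=x,\qquad y^{i}(t)=y^{i-1}(t)+\theta\ell\,v_i\,f_i\Big(\frac{t-t_0}\ell\Big)e_i,\qquad y=y^m.
\]
On $E_{i-1}$ we have $f_1=\dots=f_{i-1}=1$. Hence, on the whole set $t_0+\ell E_{i-1}$, the path $y^{i-1}$ coincides with the single affine map
\[
t\mapsto x(t)+\theta\ell\,(v_1,\dots,v_{i-1},0,\dots,0).
\]
Along this map, $Q^c_{i,d}$ is a polynomial in $t$ of degree at most $m$. Lemma \ref{variation} and the orthogonality of $f_i$ give $\langle c,\alpha(y^i)-\alpha(y^{i-1})\rangle=0$ for every $c$. So $y$ is equivalent to $x$.

Finally, $\|y'-d\|_\infty\le3\theta/w^2=\frac14$. Property a) holds in any component of $t_0+\ell E_m$, since $\theta\le w$. Property b) holds because $f_j'=-1/(2w)$ on the intervals, of length $2w$, where $g_j$ decreases.
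\end{proof}

\section{Existence and construction of $K$-class models concordant with ranking patterns}\label{sec4}

We shall prescribe the values of all the winning probabilities, and not only their order.

\begin{theorem}\label{ball}
There is an absolute constant $C_0$ with the following property. For $m\ge4$ and $K\ge1$, set
\[
r(m,K):=R(m,K)\exp\big(-C_0\,m^{3/2}\sqrt{\log m}\big).
\]
Then every $a\in\mathbb A_m$ with $\|a-u\|_\infty\le r(m,K)$ belongs to $\mathcal W(m,K)$. Within each class, the lifetimes can be taken to have piecewise constant densities on $[0,1]$, with values in $[\frac12,\frac32]$.
\end{theorem}

Let $\bs$ be any ranking pattern, strict or not, and let $\bar\sigma(A)$ be the average of $\sigma(A,\cdot)$ over $A$. With $r=r(m,K)$, the theorem applies to the array
\begin{equation}\label{target}
a_j(A)=\frac1{|A|}+\frac rm\big(\bar\sigma(A)-\sigma(A,j)\big).
\end{equation}
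It produces a $K$-class model which is $p$-concordant with $\bs$. In particular,
\begin{equation}\label{lower}
\gamma_K(\bs)\ge\frac{r(m,K)}m\qquad\text{for every }\bs\in\hat\Sigma^{(m)}.
\end{equation}

The proof of Theorem \ref{ball} requires some preparation. In view of Lemma \ref{variation}, we look for paths, equivalent to the diagonal, on which no multi-affine polynomial is too small compared with its coefficients. In the terminology of \cite{BY}, these paths must form a norming set. They will be obtained by nesting detours, whose directions are taken from covering codes.

For $0\le k\le m$, put
\[
\beta(k):=mH\big(\min\{k/m,\,1/2\}\big),\qquad b(k):=e^{\beta(k)}.
\]
The function $\beta$ is concave and non-decreasing, with $\beta(0)=0$ and $\beta(1)\le\log(em)$. Furthermore $\binom mk\le b(k)$, and $b(k)=2^m$ for $k\ge m/2$.

A set $V\subseteq\{0,1\}^m$ is a \textit{$(k,k')$-cover} if every $z\in\{0,1\}^m$ of weight $|z|\le k$ lies within Hamming distance $k'$ of a point of $V$. The next lemma is a form of the covering lemma of rate-distortion theory \cite{Berger}, and its use along a decreasing sequence of radii is modelled on successive refinement \cite{EC}. We include a proof for completeness.

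\begin{lemma}\label{cover}
For $0\le k'\le k\le m$ there is a $(k,k')$-cover with at most $2m^3\,b(k)/b(k')$ elements.
\end{lemma}

\begin{proof}
Put $\rho=b(k)/b(k')\ge1$. The vectors $0$ and $\one$ cover all points of weight at most $k'$ or at least $m-k'$. Fix a remaining weight $j\le k$, so that $k'<j<m-k'$, and put $p=j/m$, $q=k'/m$. Let $Y$ and $E$ be independent random vectors with i.i.d.\ Bernoulli coordinates, of parameters $(p-q)/(1-2q)$ and $q$ respectively. Their sum $Z$ modulo $2$ has i.i.d.\ Bernoulli coordinates of parameter $p$.

Let $|z|=j$. Then $\PP(Z=z)=e^{-mH(p)}\ge1/b(k)$. Given $Z=z$, the coordinates of $E$ are independent, and the mean of $|E|$ is
\[
mp\,\PP(E_1=1\mid Z_1=1)+m(1-p)\,\PP(E_1=1\mid Z_1=0)=mq=k'.
\]
By a theorem of Darroch \cite{Darroch}, if a sum of independent Bernoulli variables has an integer mean, then this mean is a most probable value. Hence $\PP(|E|=k'\mid Z=z)\ge1/(m+1)$. Each value of $E$ of weight $k'$ has unconditional probability $1/b(k')$. Therefore
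\[
\PP\big(\mathrm{dist}(Y,z)=k'\big)=b(k')\,\PP(Z=z,\ |E|=k')\ge\frac1{(m+1)\rho}.
\]
The probability that $\lceil m(m+1)\rho\rceil$ independent copies of $Y$ leave some point of weight $j$ uncovered is thus at most $2^me^{-m}<1$. Taking the union over $j$, we get a cover of size at most $2+(m-1)\big(m(m+1)\rho+1\big)\le2m^3\rho$.
\end{proof}

A \textit{segment} of a path is its restriction to a closed interval on which it is affine. The length of that interval is the \textit{duration} of the segment, and its image in $\R^m$ is the \textit{trace}.

\begin{definition}\label{refine}
Let $x|_I$ be a segment of duration $\ell$, and let $v^1,\dots,v^N$ be a list of vectors in $\{0,1\}^m$. The \emph{refinement} of the segment by this list is obtained as follows. Divide $I$ into $2m+1$ equal blocks, numbered $0,\dots,2m$. Divide each even-numbered block into $N$ equal parts. On the $n$-th part, apply Lemma \ref{detour} with $v=v^n$. The $(m+1)N$ segments provided by property a) are the \emph{children} of $x|_I$.
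\end{definition}

The children have the same velocity as their parent, and they have duration
\begin{equation}\label{child}
h=\frac{\theta\ell}{(2m+1)N}.
\end{equation}
On a child associated with $v$, the new path is $x(t)+hv$.

For a multi-affine polynomial $P$ and a compact set $S\subset\R^m$, put
\[
\Phi_k(S,h):=\max_{|B|\le k}\ \max_{p\in S}\ h^{|B|}\,|\partial_BP(p)| .
\]
We now show that the derivatives of order at most $k'$ on the children control those of order at most $k$ on the parent.

\begin{lemma}\label{step}
Suppose that one or more copies of a segment $x|_I$, of duration $\ell$ and trace $S$, are refined by lists of a common length $N$. Suppose that the union $V$ of the lists is a $(k,k')$-cover. Let $S'$ be the union of the traces of all the children, and let $h$ be as in \eqref{child}. Then every multi-affine $P$ satisfies
\[
\Phi_k(S,\ell)\le52^m\,(\ell/h)^k\,\Phi_{k'}(S',h).
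\]
\end{lemma}

\begin{proof}
Write $\Phi'=\Phi_{k'}(S',h)$ and fix $v\in V$. In each even-numbered block, choose a time belonging to a child associated with $v$. These times $t_0<\dots<t_m$ satisfy $|t_i-t_j|\ge|i-j|\,\ell/(2m+1)$. By Lagrange interpolation, a polynomial $q$ of degree at most $m$ satisfies
\[
\max_I|q|\le\sum_{i=0}^m\frac{(2m+1)^m}{i!\,(m-i)!}|q(t_i)|\le\frac{(4m+2)^m}{m!}\max_i|q(t_i)|\le13^m\max_i|q(t_i)|.
\]
Taking $q(t)=h^{|B|}\partial_BP(x(t)+hv)$, we obtain
\[
h^{|B|}\,|\partial_BP(x(t)+hv)|\le13^m\Phi'\qquad(t\in I,\ v\in V,\ |B|\le k').
\]

Let $z\in\{0,1\}^m$ have weight at most $k$, and choose $v\in V$ within distance $k'$ of $z$. Expand $P(x(t)+hz)$ around $x(t)+hv$ by the first formula in \eqref{taylor}. Only sets $B$ contained in the support of $z-v$ contribute, so $|P(x(t)+hz)|\le26^m\Phi'$. The second formula in \eqref{taylor} then gives $\Phi_k(S,h)\le52^m\Phi'$. It remains to note that $\Phi_k(S,\ell)\le(\ell/h)^k\Phi_k(S,h)$.
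\end{proof}

Set $d^0=\one$ and $d^j=\one-\frac w{24}e_j$ for $j\in[m]$. Iterating Lemma \ref{step} gives the following statement.

\begin{prop}\label{norming}
There is an absolute constant $C_1$ such that, for $1\le K\le2^m$, one can find paths $x^1,\dots,x^K$ on $[0,1]$, and families $\mathcal L_0,\dots,\mathcal L_m$ of segments of these paths, called \emph{leaves}, with the following properties.
\begin{itemize}
\item[i)] Each path is equivalent to the diagonal, and its speeds lie in $[\frac23,\frac43]$.
\item[ii)] The leaves in $\mathcal L_j$ have velocity $d^j$. All leaves have the same duration $\ell_*\ge e^{-C_1m}$. The time intervals of the leaves of any one path have disjoint interiors.
\item[iii)] Let $0\le j\le m$. If a multi-affine polynomial $P$ satisfies $|P|\le M$ on the traces of the leaves in $\mathcal L_j$, then all its coefficients are at most $TM$ in absolute value, where
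\[
T:=R(m,K)^{-1}\exp\big(C_1m^{3/2}\sqrt{\log m}\big).
\]
\end{itemize}
\end{prop}

\begin{proof}
Divide the diagonal into $m+1$ equal pieces, numbered $0,\dots,m$. On the piece $j\ge1$, apply Lemma \ref{detour} with $v=e_j$. For each $j=0,\dots,m$, the $j$-th piece of the resulting path contains a segment of velocity $d^j$ and duration $\ell_0=\theta/(m+1)$. We call it the $j$-th \textit{root}. Take $K$ copies of this path.

Let $k_0=m$, and let $k_1$ be the least $k\ge0$ such that $Kb(k)\ge2^m$. Thus $k_1\le\lceil m/2\rceil$. Put
\[
s=\big\lceil\sqrt{m\log m}\,\big\rceil,\qquad k_{l+1}=\max\{k_l-s,0\}\quad(l\ge1).
\]
Let $L\ge1$ be the first index with $k_L=0$. Then $L=O(\sqrt{m/\log m})$.

By Lemma \ref{cover}, there is a $(k_0,k_1)$-cover with at most $2m^3K$ elements. Distribute it over $K$ lists of length $2m^3$, allowing repetitions. Assign one list to each copy of the path, and refine all the roots of that copy by it. The children form generation $1$. For $1\le l<L$, refine every segment of generation $l$ by a fixed $(k_l,k_{l+1})$-cover given by Lemma \ref{cover}. The children form generation $l+1$. Let $\mathcal L_j$ consist of the segments of generation $L$ which descend from the copies of the $j$-th root.

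Every modification preserves equivalence, and it takes place inside a segment whose velocity is exactly one of the $d^j$. All speeds therefore differ from $1$ by at most $\frac14+\frac w{24}<\frac13$. This proves i).

Let $\ell_l$ be the common duration of the segments of generation $l$. By \eqref{child}, both $1/\ell_0$ and $\ell_0/\ell_1$ are $m^{O(1)}$, and
\begin{equation}\label{ratio}
\log(\ell_l/\ell_{l+1})\le\beta(k_l)-\beta(k_{l+1})+O(\log m)\qquad(1\le l<L).
\end{equation}
Summing, we get $\log(1/\ell_L)\le m\log2+O(L\log m)=O(m)$. This proves ii), with $\ell_*=\ell_L$.

To prove iii), let $S_0\subset[0,1]^m$ be the trace of the $j$-th root. Expanding around a point of $S_0$, we see that every coefficient $\partial_BP(0)$ is at most $(2/\ell_0)^m\Phi_m(S_0,\ell_0)$ in absolute value. We apply Lemma \ref{step} first to the $K$ copies of the root, and then to each of their descendants of generations $1,\dots,L-1$. Since $k_L=0$, the coefficients of $P$ are bounded by $T'M$, where
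\[
T'=(2/\ell_0)^m\,52^{mL}\prod_{l=0}^{L-1}(\ell_l/\ell_{l+1})^{k_l}.
\]
By \eqref{ratio},
\[
\log T'\le\sum_{l=1}^{L-1}k_l\big(\beta(k_l)-\beta(k_{l+1})\big)+O(Lm\log m).
\]
If $k_1=0$ the sum is empty, and we are done because $R(m,K)\le1$. Otherwise, we use that $k_l\le k+s$ whenever $k_{l+1}<k\le k_l$. The sum is then at most
\[
\sum_{k=1}^{k_1}(k+s)\big(\beta(k)-\beta(k-1)\big)=s\beta(k_1)+\sum_{k=0}^{k_1-1}\big(\beta(k_1)-\beta(k)\big).
\]
By concavity of $\beta$ and minimality of $k_1$,
\[
\beta(k_1)\le\beta(k_1-1)+\beta(1)\le\log(2^m/K)+\log(em).
\]
Also $\beta(k)\ge\log\binom mk$ and $k_1-1\le\lfloor m/2\rfloor$. Recalling \eqref{defR}, we conclude that
\[
\log T'\le-\log R(m,K)+m\log(em)+sm\log2+O(Lm\log m).
\]
The last three terms are $O(m^{3/2}\sqrt{\log m})$.
\end{proof}

The paths just constructed do not depend on the target array. It will be reached by small perturbations on the leaves, whose effect is exactly linear.

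\begin{proof}[Proof of Theorem \ref{ball}]
The set $\mathcal W(m,K)$ increases with $K$, and $R(m,K)=1$ for $K\ge2^m$. We may thus assume $K\le2^m$ and use Proposition \ref{norming}.

Divide the time interval of each leaf into $4m^2$ equal cells, and each cell into $m$ equal parts, of length $\tau=\ell_*/(4m^3)$. On the $i$-th part of each cell, place the tent function with slopes $\pm1$, and associate it with the coordinate $i$. Its integral is $\tau^2/4$. Denote all these tents by $\varphi_\nu$. Let $i(\nu)$, $x^{(\nu)}$ and $d(\nu)$ be the corresponding coordinate, path, and velocity of the leaf.

Given numbers $|\lambda_\nu|\le\frac16$, add $\lambda_\nu\varphi_\nu e_{i(\nu)}$ to the path $x^{(\nu)}$, for every $\nu$. The resulting $K$ paths are admissible. Let $\alpha^\lambda\in\mathcal W(m,K)$ be the array of the mixture, with equal weights, of the corresponding product laws. On each path the supports of the tents have disjoint interiors. Hence Lemma \ref{variation} gives, for every array $c$,
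\begin{equation}\label{linear}
\langle c,\alpha^\lambda-u\rangle=\sum_\nu\lambda_\nu L_\nu(c),\qquad
L_\nu(c):=\frac1K\int\varphi_\nu(t)\,Q^c_{i(\nu),d(\nu)}\big(x^{(\nu)}(t)\big)\,dt .
\end{equation}

Put $M(c)=\max_\nu|L_\nu(c)|$. By Lemma \ref{markov}, for every $i$ we have $|Q^c_{i,d^j}|\le8K\tau^{-2}M(c)$ on the traces of the leaves in $\mathcal L_j$. By property iii), the coefficients of $Q^c_{i,d^j}$ are bounded by $8KT\tau^{-2}M(c)$. For distinct $i,j\in[m]$, formula \eqref{defQ} gives
\[
Q^c_{i,d^0}-Q^c_{i,d^j}=\frac w{24}\,\Omega^c_{ij}.
\]
Reading off the coefficients of $\Omega^c_{ij}$, we find
\[
|c_i(A)-c_j(A)|\le\frac{384\,KT}{w\tau^2}\,M(c)\qquad(A\in\cP(m),\ i,j\in A).
\]

Now let $a\in\mathbb A_m$. For each $A$ the numbers $a_j(A)-u_j(A)$ sum to zero, so
\[
|\langle c,a-u\rangle|\le\|a-u\|_\infty\,\frac{384\,m2^mK}{w\tau^2}\,T\,M(c).
\]
The fraction is $e^{O(m)}$. If $C_0$ is large enough and $\|a-u\|_\infty\le r(m,K)$, the right-hand side is therefore at most $M(c)/6$. By Lemma \ref{duality}, there are $\lambda_\nu$ with $\sum_\nu|\lambda_\nu|\le\frac16$ such that $\langle c,a-u\rangle=\sum_\nu\lambda_\nu L_\nu(c)$ for all $c$. Comparison with \eqref{linear} gives $\alpha^\lambda=a$.
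\end{proof}

\section{Optimality of the construction}\label{sec5}

The next result applies to all $K$-class models, with no regularity assumption on the marginal laws.

\begin{theorem}\label{obstruction}
There is an absolute constant $m_0$ such that, for all $m\ge m_0$ and $K\ge1$:
\begin{itemize}
\item[i)] the proportion of patterns $\bs\in\hat\Sigma^{(m)}$ with $\gamma_K(\bs)>m^{7m}R(m,K)$ is at most $2^{-2^{m-3}}$;
\item[ii)] $\mathcal W(m,K)$ contains no ball of $\mathbb A_m$ of radius greater than $m^{7m}R(m,K)$, whatever its center.
\end{itemize}
\end{theorem}

The proof only uses the comparisons between the last two lifetimes. Put $n=m-2$ and, for $C\subseteq[n]$,
\[
A_C:=C\cup\{m-1,m\},\qquad\Delta_C(a):=a_{m-1}(A_C)-a_m(A_C).
\]
We will show that the vectors $\Delta(\alpha)\in\R^{2^n}$, for $\alpha\in\mathcal W(m,K)$, lie very close to a set described by few parameters.

For $k=1,\dots,n+1$, define
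\[
V_k:=\sum_{i<k}\binom ni,\qquad h_k:=\min\{1,\ n^5KV_k2^{-n}\},\qquad N_k:=K\lceil n^2/h_k\rceil .
\]
The sequence $h_k$ is non-decreasing and $h_{n+1}=1$. Let $k_*\le n$ be the number of indices with $h_k<1$, and let
\[
\eta:=(2e)^n\prod_{k=1}^{n+1}h_k .
\]
Let $\mathcal V\subseteq\R^{2^n}$ be the set of all vectors of the form
\begin{equation}\label{variety}
\bigg(\sum_{k=1}^{k_*}\ \sum_{s=1}^{N_k}\ \sum_{B\subseteq[n],\,|B|<k}\lambda_{k,s,B}\,(\partial_Bx^C)(z_{k,s})\bigg)_{C\subseteq[n]},
\end{equation}
with $\lambda_{k,s,B}\in\R$ and $z_{k,s}\in\R^n$. If $k_*=0$, then $\mathcal V=\{0\}$. The set $\mathcal V$ depends only on $m$ and $K$.

\begin{lemma}\label{approx}
For every $\alpha\in\mathcal W(m,K)$ there is $y\in\mathcal V$ with $\|\Delta(\alpha)-y\|_\infty\le\eta$.
\end{lemma}

\begin{proof}
Consider first independent lifetimes without ties, with laws $\mu_i$ and survival functions $G_i(t)=\PP(X_i>t)$. Writing $G=(G_1,\dots,G_n)$, we have
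\[
\Delta_C(\alpha)=\int G(t)^C\,\big(G_m(t)\,\mu_{m-1}(dt)-G_{m-1}(t)\,\mu_m(dt)\big).
\]
The signed measure in this formula does not depend on $C$. Its total variation is at most $\PP(X_{m-1}<X_m)+\PP(X_m<X_{m-1})=1$.

In a $K$-class model, every class of positive weight satisfies the no-tie condition. Let $\Gamma\subseteq[0,1]^n$ be the union, over these classes, of the sets $\{G(t):t\ge0\}$. For every multi-affine polynomial $P=\sum_Cp_Cx^C$ in $n$ variables, we obtain
\begin{equation}\label{test}
\Big|\sum_Cp_C\,\Delta_C(\alpha)\Big|\le\sup_\Gamma|P| .
\end{equation}

Each of the sets forming $\Gamma$ is totally ordered for the coordinatewise order. Two points $p,q$ of such a set satisfy $\|p-q\|_\infty\le|\sum_ip_i-\sum_iq_i|$. Divide the range $[0,n]$ of the coordinate sum into $\lceil n^2/h_k\rceil$ equal intervals. For each class and each interval, select a point whose coordinate sum lies in that interval, if there is one. Allowing repetitions, we get points $z_{k,1},\dots,z_{k,N_k}\in\Gamma$ such that every point of $\Gamma$ is within distance $h_k/n$ of one of them.

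With these points fixed for all $k\le k_*$, the vectors \eqref{variety} form a linear subspace $U\subseteq\mathcal V$. By duality between $\ell^\infty$ and $\ell^1$, the distance from $\Delta(\alpha)$ to $U$ is the maximum of $\sum_Cp_C\Delta_C(\alpha)$ over the vectors $(p_C)\perp U$ with $\sum_C|p_C|\le1$. Orthogonality to $U$ means that
\begin{equation}\label{vanish}
\partial_BP(z_{k,s})=0\qquad(k\le k_*,\ s\le N_k,\ |B|<k).
\end{equation}
In view of \eqref{test}, it suffices to prove that $\sup_\Gamma|P|\le\eta$ for every such $P$.

Put
\[
\|P\|_{p,h}:=\sum_Bh^{|B|}|\partial_BP(p)|,\qquad\Psi(h):=\sup_{p\in\Gamma}\|P\|_{p,h}.
\]
Taylor's formula for $\partial_BP$ and the binomial theorem give
\begin{equation}\label{shift}
\|P\|_{p,h}\le\|P\|_{z,h+\delta}\qquad\text{whenever }\|p-z\|_\infty\le\delta .
\end{equation}
Let $k\le k_*$ and $p\in\Gamma$, and choose $z=z_{k,s}$ within distance $h_k/n$ of $p$. Using \eqref{shift}, then $(1+1/n)^n\le e$, and then \eqref{vanish}, we get
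\[
\|P\|_{p,h_k}\le\|P\|_{z,(1+1/n)h_k}\le e\,\|P\|_{z,h_k}\le e\Big(\frac{h_k}{h_{k+1}}\Big)^k\|P\|_{z,h_{k+1}}.
\]
Thus $\Psi(h_k)\le e\,(h_k/h_{k+1})^k\,\Psi(h_{k+1})$. Moreover $h_{k_*+1}=1$, and $\Psi(1)\le\|P\|_{0,2}\le2^n$ by \eqref{shift}. Therefore
\[
\sup_\Gamma|P|\le\Psi(h_1)\le(2e)^n\prod_{k=1}^{k_*}\Big(\frac{h_k}{h_{k+1}}\Big)^k=(2e)^n\prod_{k=1}^{k_*}h_k=\eta.\qedhere
\]
\end{proof}

We now count sign vectors, following the method introduced by Warren for lower bounds in nonlinear approximation. His theorem \cite[Theorem 3]{Warren} states that $N$ real polynomials of degree at most $\delta$ in $\nu\le N$ variables take at most $(4e\delta N/\nu)^\nu$ sign vectors in $\{-1,+1\}^N$.

\begin{proof}[Proof of Theorem \ref{obstruction}]
For $0\le k\le\lfloor m/2\rfloor$ we have $V_{k+1}\le m\binom mk$, and so
\[
h_{k+1}\le4m^6\min\Big\{1,\ K2^{-m}\binom mk\Big\}.
\]
The other $h_k$ are at most $1$. Hence, for large $m$,
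\begin{equation}\label{eta}
\eta\le(8em^6)^mR(m,K)\le m^{7m}R(m,K).
\end{equation}

The $2^n$ coordinates in \eqref{variety} are polynomials of degree at most $n+1$ in the parameters $\lambda_{k,s,B}$ and $z_{k,s}$. The number of real parameters is
\[
\sum_{k=1}^{k_*}N_k(n+V_k)\le\sum_{k=1}^{k_*}\frac{2Kn^2}{h_k}\cdot2nV_k=\frac{4k_*2^n}{n^2}\le\frac{2^{n+2}}n .
\]
Adding unused variables, we apply Warren's theorem with $N=2^n$ and $\nu=\lfloor2^{n+2}/n\rfloor$. The points of $\mathcal V$ have at most $\exp\big(O(2^n(\log n)/n)\big)$ sign vectors in $\{-1,+1\}^{2^n}$. For large $m$, this is at most $2^{2^{n-1}}$. The same bound holds for any fixed translate of $\mathcal V$.

For $\bs\in\hat\Sigma^{(m)}$, let $\varepsilon_C=+1$ if $\sigma(A_C,m-1)<\sigma(A_C,m)$, and $\varepsilon_C=-1$ otherwise. When $\bs$ is uniformly distributed, $\varepsilon$ is uniform on $\{-1,+1\}^{2^n}$. If $\gamma_K(\bs)>\eta$, then some $\alpha\in\mathcal W(m,K)$ satisfies $\varepsilon_C\Delta_C(\alpha)>\eta$ for all $C$. By Lemma \ref{approx}, some point of $\mathcal V$ then has sign vector $\varepsilon$. This happens with probability at most $2^{2^{n-1}-2^n}=2^{-2^{m-3}}$. Together with \eqref{eta}, this proves i).

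Suppose finally that $\mathcal W(m,K)$ contains a ball with center $a^0$ and radius greater than $\eta$. Take any sign vector $\varepsilon$. For every $C$, add $\varepsilon_C\eta$ to $a^0_{m-1}(A_C)$ and subtract it from $a^0_m(A_C)$. The resulting array $\alpha$ is in the ball, and $\Delta(\alpha)-\Delta(a^0)=2\eta\varepsilon$. By Lemma \ref{approx}, the translate $\mathcal V-\Delta(a^0)$ then has all $2^{2^n}$ sign vectors. This contradiction proves ii).
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
For $m\ge m_0$ and uniformly in $K\ge1$,
\[
\log\min_{\bs\in\hat\Sigma^{(m)}}\gamma_K(\bs)=-m^2\Lambda\Big(\frac{\log K}m\Big)+O\big(m^{3/2}\sqrt{\log m}\big).
\]
The same estimate holds for $\log\gamma_K(\bs)$, for all strict patterns outside a set of proportion at most $2^{-2^{m-3}}$. It also holds for the logarithm of the inradius of $\mathcal W(m,K)$ in $\mathbb A_m$. In particular, for independent lifetimes,
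\[
\min_{\bs\in\hat\Sigma^{(m)}}\gamma_1(\bs)=\Big(\frac e4\Big)^{m^2/4+O(m^{3/2}\sqrt{\log m})}.
\]
For a sequence $K=K(m)$, one has $\min_{\bs}\gamma_K(\bs)=e^{-o(m^2)}$ if and only if $K\ge2^{m-o(m)}$.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{ball} and \eqref{lower}, and the upper bounds from Theorem \ref{obstruction}. In both cases we use \eqref{Rasym}. For the last claim, note that $\Lambda$ is continuous and non-increasing, and that $\Lambda(\kappa)=0$ exactly when $\kappa\ge\log2$.
\end{proof}

\section{Discussion and Concluding Remarks}\label{sec6}

The results can be read in both of the contexts considered in \cite{DS1}.

In voting theory, let $X_i$ be the disutility of the candidate $i$ for a randomly chosen voter. Then $\alpha_j(A)$ is the plurality share of $j$ when the candidates in $A$ stand for election. A $K$-class model describes a population made of $K$ groups, within each of which the candidates are evaluated independently. By Theorem \ref{main}, a single group can display any pattern of outcomes. For a typical strict pattern, however, subexponentially many groups give the same exponent as one, and margins $e^{-o(m^2)}$ require $2^{m-o(m)}$ groups.

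The margin also governs the size of a random electorate in which a paradox can be seen. Draw $N$ voters independently from the population. If $\alpha_i(A)-\alpha_j(A)\le\gamma$, with $\gamma>0$, then $i$ obtains more votes than $j$ in $A$ with probability at most $(1+N\gamma)/2$. Indeed, this probability is at most $1/2$ when the share of $i$ does not exceed that of $j$, and one reaches that case by changing the law of each vote by at most $\gamma/2$ in total variation. Conversely, if the margin is $\gamma$, Hoeffding's inequality shows that the whole pattern appears with probability at least $1-m2^me^{-N\gamma^2/2}$.

Consider then the least $N$ for which a suitable population produces a given strict pattern with probability at least $3/4$. For almost every pattern, this number is $e^{\Theta(m^2)}$ if the candidates are evaluated independently. By Remark \ref{dependent}, it is $e^{O(m)}$ under order-dependent load-sharing.

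Theorem \ref{ball} is not limited to plurality. Let $\mathbf Y$ be any vector of $m$ lifetimes without ties, and let $r=r(m,1)$. Since $\|\alpha(\mathbf Y)-u\|_\infty\le1$, there are independent lifetimes $\mathbf X$ with
\begin{equation}\label{transfer}
\alpha(\mathbf X)=(1-r)\,u+r\,\alpha(\mathbf Y).
\end{equation}
For $j\in B\subseteq A$, and with $\alpha_j(\{j\})=1$, inclusion--exclusion gives
\begin{equation}\label{survivors}
\PP\big(\{i\in A:X_i\ge X_j\}=B\big)=\sum_{B\subseteq C\subseteq A}(-1)^{|C\setminus B|}\alpha_j(C).
\end{equation}
The law of the rank of $X_j$ within $A$ is thus an affine function of $\alpha$. So, for every positional scoring rule and every set of candidates, the differences of expected scores under $\mathbf X$ are exactly $r$ times those under $\mathbf Y$.

In reliability theory, let $\phi$ be the structure function of a coherent system with $m$ components, viewed as a function of the set of working components. The $k$-th entry of its probability signature is the probability that the system fails at the $k$-th component failure, namely
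\[
p_k=\sum_{|B|=m-k+1}\ \sum_{j\in B}\big(\phi(B)-\phi(B\setminus\{j\})\big)\,\PP\big(\{i\in[m]:X_i\ge X_j\}=B\big).
\]
By \eqref{transfer} and \eqref{survivors}, $\mathbf p(\mathbf X)=(1-r)\,\mathbf s+r\,\mathbf p(\mathbf Y)$, where $\mathbf s$ is the signature for i.i.d.\ components. One vector of independent lifetimes therefore reproduces, up to the factor $r$, the effect of an arbitrary dependence model on the signatures of all coherent systems at once.

Two points remain open. The proof of Theorem \ref{obstruction} is a counting argument, and it does not exhibit a specific pattern with optimal margin \eqref{headline}. Also, the error in the exponent is $O(m\log m)$ in the upper bound and $O(m^{3/2}\sqrt{\log m})$ in the lower bound, so the second-order term is not determined.

\end{document}
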